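# Federated Two-Point Bandit Convex Optimization: Min-Max Regret at Every Horizon, Smoothness and Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the min-max regret of federated convex optimization with two-point bandit feedback against an adaptive adversary. The result covers every dimension $d$, number of machines $M$, number of rounds $R$, number of local steps $K$, heterogeneity $\zeta$ and smoothness $H\in[0,\infty]$. Our upper and lower bounds agree up to constants, except for a squared logarithm in one term. We find that non-smooth convex losses cost only an additive $\tilde O(d\sqrt K)$ more total regret than linear losses, and that this term is necessary even when all machines face the same losses. For identical non-smooth losses and long horizons, a linear speedup on $M\le d$ machines therefore takes $\tilde\Theta(dM)$ rounds of communication. Earlier guarantees needed a number of rounds proportional to the horizon.

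## 1 Introduction

Suppose $M$ machines act in parallel for $T=KR$ steps and communicate after every $K$ steps. At step $t$, machine $m$ evaluates a convex loss $f_t^m$ at two points of $\mathbb R^d$ and pays for both. The machines want to minimize the average regret

$$\frac1{2MT}\sum_{t,m}\big(f_t^m(x_t^{m,1})+f_t^m(x_t^{m,2})\big)-\min_{\|x\|\le B}\frac1{MT}\sum_{t,m}f_t^m(x).\tag{1}$$

Patel, Wang, Saha and Srebro (2023) introduced this problem. For $1$-Lipschitz losses and $B=1$, their Theorem 6.1 bounds the regret of local SGD by

$$\frac1{\sqrt T}+\sqrt{\frac d{MT}}+\mathbb 1_{K>1}\frac{d^{1/4}}{\sqrt R}.\tag{2}$$

Their Theorem 6.2 improves the last term for losses that are both smooth and similar across machines. They asked whether these last terms are tight. They also observed that (2) does not improve with similarity and does not vanish as $K\to\infty$. The thesis of Patel (2025) presents the same analysis.

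Standard baselines replace the last term of (2) by $\sqrt{\min\{K,d\}/T}$: one either uses minibatches (Dekel et al., 2012) or does not collaborate (Shamir, 2017). Recent work separates the cost of delay from the cost of bandit feedback in a similar way, for delayed two-point feedback (Ryabchenko et al., 2026) and for multi-armed and linear bandits on networks (Qiu et al., 2026). We know of no earlier guarantee that beats these baselines for non-smooth losses, even identical ones. Nor do we know of a lower bound for (1) that reflects the limit on communication.

**Our Contributions.**

- **Similarity Helps Without Smoothness.** We replace the last term of (2) by
$$\frac{\sqrt\zeta\,d^{1/4}}{K^{1/4}\sqrt R}+\tilde O\Big(\frac d{\sqrt K R}\Big)$$
(Theorem 2). The gain over both baselines can be a factor $\tilde\Omega(\sqrt d)$.
- **Matching Lower Bounds.** Both terms are necessary whenever they improve on the baselines (Theorems 3 and 4). The second is forced by an oblivious adversary that gives every machine the same loss.
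- **The Min-Max Regret in All Regimes.** Theorem 5 gives the rate for all parameters, with no condition on the horizon. Corollary 6 gives the number of rounds needed for a linear speedup.

## 2 Problem Setting

We work in the model of Patel et al. (2023).

**Notation.** The symbols $\lesssim,\gtrsim$ hide numerical constants, and $c,C$ denote such constants. A bar or $\operatorname{avg}$ denotes an average over the $M$ machines. We write $\|v\|_P^2=v^\top Pv$, and set
$$\Lambda=\log(edMT),\qquad \Gamma=1+d/M+\zeta\sqrt{dK}.$$

**Function Classes.** Losses are convex, differentiable, $G$-Lipschitz and $H$-smooth on $\mathbb R^d$. The value $H=\infty$ imposes no smoothness, and $H=0$ gives linear losses. We normalize $G=B=1$. For general values, replace $(\zeta,H)$ by $(\zeta/G,HB/G)$ and multiply each bound by $GB$.

**Adversary Model.** The adversary knows the algorithm and all past queries, but not the current ones. With $f_t=\operatorname{avg}_m f_t^m$, it must satisfy
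$$\operatorname{avg}_m\|\nabla f_t^m(x)-\nabla f_t(x)\|^2\le\zeta^2\quad\text{for all }t,x.$$

**Algorithm Class.** A machine sees its own past queries and answers, and those of all machines from completed rounds. Given what they see, the machines randomize independently. Queries may lie anywhere in $\mathbb R^d$ and are assumed integrable.

**Min-Max Regret.** We denote by $\mathcal R$ the infimum over algorithms of the supremum over adversaries of the expectation of (1). The minimum over $x$ is inside the expectation. *Total regret* means $T$ times average regret.

**Outline of the paper.** Section 3 recalls the baselines. Sections 4 and 5 state the upper and lower bounds, and Section 6 combines them. The appendices contain the remaining proofs.

## 3 The Gradient Estimator and Three Baselines

At each step, our algorithms choose a *center* $y$, draw $u$ uniformly from the unit sphere, and query $y\pm u/T$. They then form the estimator of Shamir (2017),
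$$\hat g=\tfrac{dT}2\big(f(y+u/T)-f(y-u/T)\big)u.$$
Its mean is $\nabla\tilde f(y)$, where $\tilde f$ is the average of $f$ over a ball of radius $1/T$. Since $\hat g=dF(u)u$ with $F$ odd and $1$-Lipschitz, concentration on the sphere gives

$$\|\hat g\|\le d,\qquad \Pr(\|\hat g\|\ge a)\le2e^{-ca^2/d},\qquad \mathbb E\langle\hat g,v\rangle^2\lesssim\|v\|^2,\qquad\mathbb E\|\hat g\|^2\lesssim d.\tag{3}$$

The third bound follows from Cauchy–Schwarz, using $\mathbb EF^4\lesssim d^{-2}$ and $\mathbb E\langle u,v\rangle^4\lesssim \|v\|^4d^{-2}$.

Smoothing preserves all the assumptions of Section 2. The total regret of the queries exceeds that of the centers on the smoothed losses by at most $2$. In the upper bounds we therefore analyze the centers and write $f$ for $\tilde f$.

**Lemma 1 (Baselines).** *We have $\mathcal R\le1$, and:*

(a) *Without collaboration, $\mathcal R\lesssim\sqrt{d/T}$.*

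(b) *With minibatches, $\mathcal R\lesssim\sqrt{(K+d/M)/T}$.*

(c) *With local SGD, if $\zeta^2K\le d$ and $H^2K^2\le dT$, then $\mathcal R\lesssim\sqrt{\Gamma/T}+(HdK)^{1/3}/T^{2/3}$.*

These bounds are not new, and (c) is the analysis of Patel et al. (2023). Appendix C proves them in the form we need.

## 4 Collaboration Helps Without Smoothness

Noisy local steps scatter the machines around a common point. A kink at that point makes them pay in proportion to the scatter, so the analysis of local SGD needs smoothness. Our idea is to keep the scatter within the spread of a distribution over comparators. Any kink that hurts the machines then also hurts a typical comparator, and the server can charge the cost to the comparators.

The estimated charges are not convex, so exponential weights on them would not be log-concave. We therefore maintain two distributions. Fix a large numerical constant $C_0$, then a sufficiently small numerical constant $c_0$, and set

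$$\eta=\min\Big\{\frac1{\sqrt{T\Gamma}},\frac{c_0}{d\sqrt K\Lambda^{3/2}}\Big\},\quad\alpha=\eta d\Lambda,\quad b^2=C_0\eta dK\Lambda,\quad A=6000,\quad w_{\max}=10^6A\sqrt\alpha\,b.$$

Let $dx$ be the uniform probability measure on the open unit ball $\mathbb B$. For bounded measurable $L:\mathbb B\to\mathbb R$, define

$$\Phi(L)=\max_{\phi:\mathbb B\to\mathbb R\text{ convex}}\Big\{-\log\int e^{-\phi(x)-\alpha\|x\|^2/(2\eta)}dx-\log\int e^{\phi(x)-L(x)}dx\Big\}.\tag{4}$$

Let $p_L$ and $\nu_L$ be the probability densities proportional to the first and second integrands at the maximizer. The density $p_L$ is strongly log-concave and determines where the machines play. The density $\nu_L$ absorbs the non-convex charges, and it dominates $p_L$ in the convex order (Lemma 8).

> **Algorithm 1.** Start with $L=0$. In each round:
>
> 1. Let $p=p_L$ have mean $\mu$ and covariance $\Sigma$. Set $P=\alpha\Sigma$.
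> 2. Each machine sets $s=z=0\in\mathbb R^d$ and $\kappa=0$, and takes $K$ steps of the following two kinds.
>    - **Anchored step**, if $\|s\|_P<20b$ and $\kappa<b^2$. Set $\delta=-64Ps$ and toss a fair coin. On heads, use center $\mu$ and set $s\leftarrow s+2\hat g$ and $\hat\gamma=-2\hat g$. On tails, use center $\mu+\delta$ and set $\hat\gamma=2\hat g$. In both cases set $\kappa\leftarrow\kappa+\langle\hat\gamma,\delta\rangle$.
>    - **Solo step**, otherwise. Use center $\mu-4\eta z$ and set $z\leftarrow z+\hat g$.
> 3. The machines communicate. The server sets $\Psi=0$ and goes through the $K$ steps in order. While $\mathrm{TV}(p_{L+\Psi},p)\le1/10$, it **charges** the next step $t$ as follows.
>    - For each machine $m$ anchored at $t$, choose $w_t^m:\mathbb B\to[0,w_{\max}]$ such that
>    $$\mathbb E_{x\sim\nu_{L+\Psi}}\big[w_t^m(x)(x-\mu-\delta_t^m)\big]=4A\delta_t^m.\tag{5}$$
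>    - Summing over those machines, let $Y_t(x)=\frac\alpha M\sum_m w_t^m(x)\langle\hat\gamma_t^m,x-\mu-\delta_t^m\rangle$.
>    - Let $Z_t$ be $Y_t$ clipped to $[-\frac12,\frac12]$, and add $\psi_t=-\log(1-Z_t)$ to $\Psi$.
> 4. Set $L\leftarrow L+\alpha\langle\bar s+\bar z,\cdot-\mu\rangle+\Psi/4$.

Lemma 9 shows that (5) has a solution, and we take the one of least $L^2(\nu_{L+\Psi})$ norm. The coin can be recorded in the order of the two queries, so the algorithm uses only the information allowed in Section 2.

Several ingredients have precedents. The link between Gaussian priors and gradient descent is described by van der Hoeven et al. (2018). Bubeck, Eldan and Lee (2017) use convex domination to control the cost of exploration. Our convex-order argument parallels the one for log-concave projections (Dümbgen et al., 2011). The update $-\log(1-Z)$ is the Prod rule of Cesa-Bianchi et al. (2007).

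**Theorem 2 (Regret of Algorithm 1 for Lipschitz Losses).** *For all $d,M,K,R,\zeta$, and without any smoothness assumption, the expected average regret of Algorithm 1 is at most a numerical constant times*
$$\frac1{\sqrt T}+\sqrt{\frac d{MT}}+\frac{\sqrt\zeta\,d^{1/4}}{K^{1/4}\sqrt R}+\frac{d\,\Lambda^{3/2}}{\sqrt K R}.$$

**Implication of Theorem 2.** The bound improves as $\zeta$ decreases, and it vanishes as $K\to\infty$ with $R$ fixed. As an example, take $\zeta=0$, $M=d$, $R=d^2$ and $K\ge d$. Neither (2) nor Lemma 1 improves on the single-machine rate $\sqrt{d/T}$ here, while Theorem 2 gives $\tilde O(1/\sqrt T)$.

**Limitations of Algorithm 1.** Local steps are cheap, but the server uses the full transcript of each round and solves the infinite-dimensional problem (4). We make no claim about its running time.

## 5 Matching Lower Bounds

**Theorem 3 (Identical Convex Losses).** *Even for an oblivious adversary with $\zeta=0$,*
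$$\mathcal R\gtrsim\min\Big\{\sqrt{\frac{\min\{K,d\}}T},\ \frac{d\sqrt K}{T\sqrt\Lambda},\ \frac{(HdK)^{1/3}}{T^{2/3}}\Big\}.$$

The adversary penalizes movement in all directions except a narrow cone pointing toward the final comparator. This cone depends only on future randomness, so the machines do not find it.

**Theorem 4 (Linear Losses).** *Even for $H=0$,*
$$\mathcal R\gtrsim\min\Big\{1,\sqrt{\frac{1+d/M}T}\Big\}+\sqrt{\frac{\min\{K,d,\zeta\sqrt{dK}\}}T}.$$

The first term is the rate that Patel et al. (2023) obtain for Lipschitz losses from Duchi et al. (2015). We prove it directly because we need it for linear losses and unconstrained queries.

## 6 The Min-Max Regret

For $\lambda>0$, define
$$\rho(\lambda)=\sqrt{\frac{1+d/M}T}+\min\Bigg\{\sqrt{\frac{\min\{K,d\}}T},\ \sqrt{\frac{\zeta\sqrt{dK}}T}+\min\Big\{\lambda\frac{d\sqrt K}T,\frac{(HdK)^{1/3}}{T^{2/3}}\Big\}\Bigg\}.$$

**Theorem 5 (Min-Max Regret in All Regimes).** *For all $d,M,K,R\ge1$, $\zeta\ge0$ and $H\in[0,\infty]$,*
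$$\min\{1,\rho(\Lambda^{-1/2})\}\ \lesssim\ \mathcal R\ \lesssim\ \min\{1,\rho(\Lambda^{3/2})\}.$$

*Proof.* For the upper bound, take the best of Lemma 1 and Theorem 2. If a condition of Lemma 1(c) fails, the bound stated there exceeds $\sqrt{d/T}$, so it follows from Lemma 1(a). For the lower bound, add Theorems 3 and 4 and use $\min\{a,x+y\}\le\min\{a,x\}+\min\{a,y\}$. ∎

**Implications of Theorem 5.** The two sides differ by a factor of at most $C\Lambda^2$. They agree up to constants when $R\le d/\Lambda$ or $R\ge d^2\Lambda^3$. The theorem answers the tightness question of Patel et al. (2023). The last term of (2) is not optimal. The terms $\sqrt\zeta d^{1/4}K^{-1/4}R^{-1/2}$ and $(Hd/K)^{1/3}R^{-2/3}$ of their smooth bound are necessary, up to the caps that appear in $\rho$.

For identical non-smooth losses and $T\ge d$, the theorem reads
$$\mathcal R=\tilde\Theta\Bigg(\sqrt{\frac{1+d/M+\min\{K,\ d,\ d^2/R\}}T}\Bigg).$$
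Thus, up to logarithms and for $K\ge d$, the first $d$ rounds of communication bring no benefit, while $d^2$ rounds are as good as communicating at every step.

**Corollary 6 (Rounds Needed for a Linear Speedup).** *Let $\zeta=0$, $H=\infty$ and $M\le d\le T$. If $R\ge\min\{MT/d,\ dM\Lambda^3\}$, then $\mathcal R\lesssim\sqrt{d/(MT)}$. Conversely, for each $C'$ there are $c',M_0>0$ such that, if $M\ge M_0$ and $\mathcal R\le C'\sqrt{d/(MT)}$, then $R\ge c'\min\{MT/d,\ dM/\Lambda\}$.*

*Proof.* Theorem 5 gives
$$\min\{T/R,\ d,\ d^2/(R\Lambda)\}\lesssim T\mathcal R^2\lesssim d/M+\min\{T/R,\ d^2\Lambda^3/R\}.$$
Compare each side with $d/M$. ∎

## 7 Conclusion and Future Work

Similar losses let machines benefit from rare communication even without smoothness. The price of non-smoothness is an additive $\tilde\Theta(d\sqrt K)$ in total regret, until a baseline becomes preferable. Three questions remain open.

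1. What is the exact logarithmic factor in this term, and how does it depend on $M$?
2. Can the rate of Theorem 2 be attained in polynomial time with short messages?
3. Can it be attained without knowing $\zeta$?

## Appendices

We use four standard facts.

**(F1)** Call a density *$\sigma^{-2}$-strongly log-concave* if it is proportional to $e^{-\phi(x)-\|x\|^2/(2\sigma^2)}$ with $\phi$ convex and possibly infinite. Its covariance is then at most $\sigma^2I$ (Brascamp and Lieb, 1976). Applying this to exponential tilts gives $\log\mathbb Ee^{\langle v,X-\mathbb EX\rangle}\le\sigma^2\|v\|^2/2$.

**(F2)** Marginals of log-concave densities are log-concave. A real log-concave $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>a)\le e^{1-a}$ (Lovász and Vempala, 2007). Expanding the exponential gives $\log\mathbb Ee^{\lambda Y}\le\lambda^2$ for $|\lambda|\le c$.

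**(F3)** Suppose martingale differences $X_1,\dots,X_n\in\mathbb R^d$ satisfy $\Pr(\|X_i\|\ge a\mid\text{past})\le2e^{-a^2/(2\sigma^2)}$. Then $\|\sum_iX_i\|\le C\sigma\sqrt{n\log(2d/\delta)}$ with probability at least $1-\delta$ (Jin et al., 2019, Corollary 7).

**(F4)** For probability measures $q$ and $\pi$, we have $\mathbb E_qF\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^F$.

## A Lower Bound Proofs

We allow $3$-Lipschitz losses, since dividing them by $3$ costs only a constant. We also allow randomized adversaries, since some fixed value of their randomness does at least as well. The common losses $f_t(x)=\pm x_1$ with independent random signs give the classical bound
$$\mathcal R\gtrsim1/\sqrt T.\tag{6}$$

Holding a signal fixed over a block is standard for delayed feedback (Weinberger and Ordentlich, 2002). Hiding a direction behind a radial function is inspired by the wall function of Bubeck et al. (2019). The next lemma bounds a trace of Fisher information, in the spirit of Barnes et al. (2020).

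### A.1 What Few Measurements Reveal

Let $\mathsf q$ be the density of $X/\sqrt d$, where $X\in[-1,1]^d$ has independent coordinates with density $\frac{15}{16}(1-x^2)^2$. Direct integration shows that this one-dimensional density has variance $1/7$, fourth moment $1/21$ and Fisher information $10$. It is $4$-strongly log-concave. Integration by parts gives
$$\mathbb E[X_iF(X_i)]=\tfrac16\mathbb E[(1-X_i^2)F'(X_i)].$$

**Lemma 7.** *Let $\theta/\epsilon,\xi_1,\dots,\xi_n$ be independent with density $\mathsf q$. At step $t$, an observer chooses a subspace of dimension at most $k$, using its past observations and independent randomness. It then sees the projection $\Pi_t(\theta+\xi_t)$ onto that subspace. Given the transcript $\mathcal O$, the posterior of $\theta$ is $(4d/\epsilon^2)$-strongly log-concave, and its mean $\hat\theta$ satisfies $\mathbb E\|\hat\theta\|^2\le\epsilon^4nk/d$.*

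*Proof.* As a function of $\theta$, the likelihood is a product of translated marginals of $\mathsf q$. It is log-concave by (F2), which proves the first claim.

Let $S_t=-\nabla\log\mathsf q(\xi_t)$, so that $\mathbb ES_t=0$ and $\mathbb ES_tS_t^\top=10dI$. Put $S_t'=\mathbb E[S_t\mid\theta,\mathcal O]$. Given $\theta$, the transcript depends on $\xi_t$ only through $\Pi_t\xi_t$. Hence $S_t'=\mathbb E[S_t\mid\Pi_t,\Pi_t\xi_t]$, and these vectors are martingale differences.

Integration by parts along $\ker\Pi_t$ shows that $S_t'$ lies in the range of $\Pi_t$. Thus $\mathbb E\|S_t'\|^2\le\mathbb E\|\Pi_tS_t\|^2\le10dk$. The sum $S'=\sum_tS_t'$ therefore satisfies $\mathbb E\|S'\|^2\le10dnk$.

For bounded $F(\mathcal O)$, differentiating the density of $(\theta+\xi_t)_t$ gives $\nabla_\theta\mathbb E[F\mid\theta]=\mathbb E[FS'\mid\theta]$. Put $\tau_i=(\epsilon^2/d-\theta_i^2)/6$. The identity preceding the lemma gives $\mathbb E[\theta_iF]=\mathbb E[\tau_iS_i'F]$. Hence $\hat\theta_i=\mathbb E[\tau_iS_i'\mid\mathcal O]$, and
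$$\mathbb E\|\hat\theta\|^2\le\frac{\epsilon^4}{36d^2}\cdot10dnk.\qquad∎$$

### A.2 Proof of Theorem 3

Let $\Delta$ be $1/400$ times the minimum in the theorem. By (6), we may assume $\Delta\ge1/\sqrt T$. Set
$$\epsilon=\Delta\sqrt R,\qquad h=100\Delta^3R^2K/d,\qquad\beta^2=56\Lambda/d.$$
Then $\epsilon\le1/2$, $\epsilon^2K\ge1$ and $0<h\le H$.

**The losses.** Draw $\theta_r/\epsilon$ for $r\le R$ and $\xi_t$ for $t\le T$ independently from $\mathsf q$. Put
$$e_r=-\sqrt{7/R}\;\theta_r/\epsilon,\qquad c_r=\sum_{j<r}e_j,\qquad v_r=\sum_{j>r}e_j.$$
At step $t$ of round $r$, every machine receives
$$f_t(x)=\langle\theta_r+\xi_t,x-c_r\rangle+W_r(x-c_r),$$
where
$$W_r(y)=\max_{\|w\|\le1}\Big\{\langle w,y\rangle-\frac{\|w\|^2}{2h}-\frac1{2h}\max\Big\{\|w\|,\frac{\langle w,v_r\rangle}\beta\Big\}^2\Big\}.$$
The function $W_r$ is the conjugate of a $(1/h)$-strongly convex function with domain the unit ball. It is therefore convex, $h$-smooth and $1$-Lipschitz.

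Let $W_0(y)=\max_{\|w\|\le1}\{\langle w,y\rangle-\|w\|^2/h\}$. We have $W_r\le W_0$, and the maximizer in $W_0$ is a nonnegative multiple of $y$. Consequently,
$$W_r(y)=W_0(y)\quad\text{whenever }\langle y,v_r\rangle\le\beta\|y\|.\tag{7}$$

**The machines' loss.** Consider an ideal game with the same randomness, in which every $W_r$ is replaced by $W_0$. For a query $x$ in round $r$ of that game, $y=x-c_r$ is independent of $v_r$. By Hoeffding's inequality, the condition in (7) fails with probability at most $e^{-d\beta^2/14}=e^{-4\Lambda}$.

Let $\mathcal E$ be the event that the condition holds for all $2MT$ ideal queries. Then $\Pr(\mathcal E^c)\le1/(9Rd^2)$. On $\mathcal E$, the two games have the same queries and answers.

The terms involving $\xi_t$ have mean zero, so we drop them. Write $\ell(y)=\langle\theta_r,y\rangle+W_0(y)$. Taking $w=2\epsilon y/\|y\|$ shows that $\ell(y)\ge0$ when $\|y\|>4\epsilon/h$. Thus the truncation $y'=y\,\mathbb 1\{\|y\|\le4\epsilon/h\}$ of an ideal query satisfies
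$$\ell(y')\le\ell(y),\qquad \ell(y')\le8\epsilon^2/h.$$

Given the earlier rounds, each machine in the ideal game is an observer as in Lemma 7, with $k=2$ and $n\le K$. Taking $w=-\hat\theta$ gives
$$\mathbb E\ell(y')\ge-\mathbb E\|\hat\theta\|^2/h\ge-2\epsilon^4K/(dh).$$
In the real game, taking $w=-\theta_r$ and using $\|v_r\|^2\le7R$ shows that the loss is always at least $-Rd\epsilon^2/h$. The expected loss of each real query is therefore at least
$$\mathbb E\ell(y')-\frac{9Rd\epsilon^2}h\Pr(\mathcal E^c)\ge-\frac{3\epsilon^4K}{dh}=-0.03\Delta.$$

**The comparator's loss.** Let $x^\circ=\sum_re_r$, and let $x^\star$ be its projection onto the closed unit ball. The coordinates of $x^\circ$ are independent, with variance $1/d$ and fourth moment at most $3/d^2$. Hence
$$\mathbb E\|x^\star-x^\circ\|^2\le\operatorname{Var}(\|x^\circ\|^2)\le2/d.$$
Since $\min\{a,a^2\}\ge a^2-a^4/4$ for $a\ge0$, we also have $\mathbb E\langle x^\circ,x^\star\rangle\ge1/4$. As $\mathbb E\langle\theta_r,c_r\rangle=0$, the linear part of the expected average loss of $x^\star$ is
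$$-\frac\epsilon{\sqrt{7R}}\,\mathbb E\langle x^\circ,x^\star\rangle\le-\frac\Delta{11}.$$

In the definition of $W_r(v_r+y)$, pair $\langle w,y\rangle$ with the first quadratic term and $\langle w,v_r\rangle$ with the second. This gives $W_r(v_r+y)\le\frac h2(\beta^2+\|y\|^2)$. Taking $y=e_r+x^\star-x^\circ$, we obtain
$$\mathbb EW_r(x^\star-c_r)\le h\Big(\frac{30\Lambda}d+\frac1R\Big)=100\Delta\Big(\frac{30\Lambda\Delta^2R^2K}{d^2}+\frac{\Delta^2T}d\Big)\le0.02\Delta.$$
The expected average regret is at least $(1/11-0.05)\Delta$. ∎

### A.3 Proof of Theorem 4

**The first term.** Draw $\theta,\xi_1,\dots,\xi_T$ as in Lemma 7, with $\epsilon^2=\min\{1,d/(28MT)\}$. Let $\hat\theta_t$ be the posterior mean of $\theta$ given all machines' queries and answers before step $t$. Give every machine the loss $\langle\theta+\xi_t-\hat\theta_t,x\rangle$.

Every query has expected loss zero. Lemma 7 with $k=2M$ shows that the comparator $-\theta/\epsilon$ has expected loss per step
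$$-\frac{\mathbb E\|\theta\|^2-\mathbb E\|\hat\theta_t\|^2}{\epsilon}\le-\frac{\epsilon}{14}.$$
Together with (6), this proves the first term.

**The second term.** Let $\epsilon^2=c_1\min\{1,d/K,\zeta\sqrt{d/K}\}$ for a small constant $c_1$. We must show that $\mathcal R\gtrsim\epsilon/\sqrt R$. By (6), we may assume $\epsilon^2K\ge1$.

Fix a round, condition on everything before it, and draw fresh $\theta,\xi_1,\dots,\xi_K$ as in Lemma 7. The adversary will subtract each machine's own posterior mean, and will abandon the round if these corrections violate the heterogeneity constraint. Conditioning on not abandoning changes the posteriors, so we iterate. Similar iterations appear in work on higher-order beliefs (Kajii and Morris, 1997).

*Construction.* We first define a virtual run, in which machine $m$ receives the loss $\langle\theta+\xi_t-a_t^m,x\rangle$. The vector $a_t^m$ will be a function of that machine's transcript $\mathcal O_t^m$ before step $t$. Start from the sure event $E_{1,0}$. With the convention $0/0=0$, define
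$$q_{t,k}^m=\Pr(E_{t,k}\mid\mathcal O_t^m),\qquad a_{t,k}^m=\frac{\mathbb E[\theta\mathbb 1_{E_{t,k}}\mid\mathcal O_t^m]}{q_{t,k}^m},$$
$$E_{t,k+1}=E_{t,k}\cap\{\operatorname{avg}_m\|a_{t,k}^m\|^2\le\zeta^2\}.$$
Put $E_t=E_{t+1,0}=\bigcap_kE_{t,k}$, and define $a_t^m$ by the same formula with $E_t$ in place of $E_{t,k}$. By dominated convergence, $a_{t,k}^m\to a_t^m$ almost surely on $E_t$. Hence $\operatorname{avg}_m\|a_t^m\|^2\le\zeta^2$ on $E_t$.

The real adversary uses the losses $\mathbb 1_{E_t}\langle\theta+\xi_t-a_t^m,x\rangle$. The event $E_t$ is determined by the transcripts before step $t$, and the two runs agree until the round is abandoned. So this adversary is admissible. By the definition of $a_t^m$, every query has expected loss zero.

*Rounds are rarely abandoned.* Fix $m$ and $y\in(0,1)$. Consider the lexicographically first pair $(t,k)$ with $q_{t,k}^m\le y$. The event that this first pair equals a given $(t,k)$ is determined by $\mathcal O_t^m$. Since the events $E_{t,k}$ decrease, summing over $(t,k)$ gives
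$$\Pr\big(\exists(t,k):E_{t,k}\text{ holds and }q_{t,k}^m\le y\big)\le y.$$
It follows that $\mathbb E\sup_{t,k}\mathbb 1_{E_{t,k}}\log(1/q_{t,k}^m)\le1$.

Let $\hat\theta_t^m=\mathbb E[\theta\mid\mathcal O_t^m]$. Each machine in the virtual run is an observer as in Lemma 7, with subspaces of dimension at most $2$. Applying (F1) and (F4) to its posterior gives, on $E_{t,k}$,
$$\|a_{t,k}^m-\hat\theta_t^m\|^2\le\frac{\epsilon^2}{2d}\log\frac1{q_{t,k}^m}.$$
Put $\Xi=\operatorname{avg}_m\sup_{t,k}\mathbb 1_{E_{t,k}}\|a_{t,k}^m\|^2$. Doob's inequality and Lemma 7 yield
$$\mathbb E\,\Xi\le\frac{16\epsilon^4K}d+\frac{\epsilon^2}d\le\frac{17\epsilon^4K}d\le17\min\{c_1\epsilon^2,c_1^2\zeta^2\}.$$
In particular, $\Pr(E_K^c)\le\Pr(\Xi>\zeta^2)\le17c_1^2$.

*The comparator's gain.* For round $r$, let $\Theta_r=\sum_t\mathbb 1_{E_t}(\theta-\bar a_t)$. These vectors are martingale differences of norm at most $2K\epsilon$. For small $c_1$, the preceding bounds give $\|\Theta_r-K\theta\|_{L^2}\le K\epsilon/10$. Since $\|\theta\|_{L^2}=\epsilon/\sqrt7$, we get $\mathbb E\|\Theta_r\|^2\ge K^2\epsilon^2/16$.

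The sum $\Theta=\sum_r\Theta_r$ thus satisfies $\mathbb E\|\Theta\|^2\gtrsim RK^2\epsilon^2$. Because its increments are bounded, it also satisfies $\mathbb E\|\Theta\|^4\lesssim R^2K^4\epsilon^4$. Hölder's inequality gives $\mathbb E\|\Theta\|\gtrsim K\epsilon\sqrt R$.

The sum of the terms $\mathbb 1_{E_t}\xi_t$ over all rounds has expected norm at most $\sqrt T$. Hence $\mathcal R\ge c\epsilon/\sqrt R-1/\sqrt T$. Combining this with (6) completes the proof. ∎

## B Proof of Theorem 2

Put $\omega=\sqrt\alpha\,b$, so that $\omega^2\le C_0c_0^2/\Lambda$. By taking $c_0$ small, we may assume that $\alpha\le1$, that $w_{\max}\le1/(24\sqrt\Lambda)$, and that $\omega$ is below any required constant.

By (F1), $P\preceq\eta I$. Also $\Sigma\preceq I$, because $p$ is supported on $\mathbb B$. At every anchored step we therefore have
$$\|\delta\|_{\Sigma^{-1}}\le1280\,\omega\le\tfrac1{16},\qquad\|\delta\|\le\min\{1,\ 1280\sqrt\eta\,b\}.\tag{8}$$

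We write $\mathbb E_t$ for expectation given the past and the losses of step $t$. At an anchored step, define
$$g_t^m=\nabla f_t^m(\mu),\qquad\gamma_t^m=\nabla f_t^m(\mu+\delta_t^m)-g_t^m,\qquad c_t^m=\langle\gamma_t^m,\delta_t^m\rangle,$$
$$D_t^m(x)=f_t^m(x)-f_t^m(\mu)-\langle g_t^m,x-\mu\rangle.$$
The increment of $s^m$ has conditional mean $g_t^m$, and $\mathbb E_t\hat\gamma_t^m=\gamma_t^m$. By convexity, $c_t^m\ge0$ and $D_t^m\ge0$. At solo steps we set $c_t^m=0$ and $D_t^m=0$.

### B.1 The Potential

**Lemma 8.** *The maximum in (4) is attained. For bounded $L,L',\ell$, the following hold.*

(a) *$\mathbb E_{p_L}\psi\le\mathbb E_{\nu_L}\psi$ for every bounded convex $\psi$.*

(b) *$\Phi(L+\ell)-\Phi(L)\ge-\log\mathbb E_{\nu_L}e^{-\ell}$. If $\ell$ is affine, the same holds with $p_L$ in place of $\nu_L$.*

(c) *$\Phi\big(\frac{L+L'}2\big)\ge\frac12\Phi(L)+\frac12\Phi(L')+\frac12\mathrm{TV}(p_L,p_{L'})^2$.*

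(d) *$\Phi(0)\ge0$, and $\Phi(L)\le\mathbb E_qL+\frac\alpha{2\eta}+2\,\mathrm{KL}(q\|dx)$ for every bounded density $q$.*

*Proof.* Shift a maximizing sequence by constants so that the first integral equals $1$. The second integral is then bounded along the sequence, and so is $\int e^{|\phi|}dx$. Convex functions that are bounded in $L^1(\mathbb B)$ are locally uniformly bounded, so a subsequence converges pointwise to a convex function. By Fatou's lemma, this limit is a maximizer.

For (a), differentiate the objective along $\phi+a\psi$ at $a=0^+$. For (b), use the candidates $\phi$ and $\phi+\ell$, respectively.

For (c), use the average of the two maximizers and apply Cauchy–Schwarz to the second integral. The first integral contributes the extra term
$$-\log\int\sqrt{p_Lp_{L'}}\,dx\ge-\tfrac12\log(1-\mathrm{TV}^2)\ge\tfrac12\mathrm{TV}^2.$$
Taking $L=L'$ also shows that $p_L$, and hence $\nu_L$, is unique.

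For (d), the first claim follows from $\phi=0$. The second follows by applying (F4) to both integrals, since the terms $\mathbb E_q\phi$ cancel. ∎

### B.2 The Charges

**Lemma 9.** *At every charged step, (5) has a solution.*

*Proof.* Write $\nu=\nu_{L+\Psi}$ and $p'=p_{L+\Psi}$. As $w$ ranges over functions with values in $[0,w_{\max}]$, the left side of (5) ranges over a compact convex set. The support function of this set is $u\mapsto w_{\max}\mathbb E_\nu\langle u,x-\mu-\delta\rangle_+$.

By (F2) and $\mathrm{TV}(p',p)\le1/10$,
$$p'\big(\langle u,x-\mu\rangle\ge\|u\|_\Sigma/8\big)\ge\tfrac1e-\tfrac18-\tfrac1{10}\ge\tfrac18.$$
By (8), $\langle u,\delta\rangle\le\|u\|_\Sigma/16$. Lemma 8(a) now shows that the support function is at least $w_{\max}\|u\|_\Sigma/128$. Finally,
$$w_{\max}\|u\|_\Sigma/128\ge4A\cdot1280\,\omega\|u\|_\Sigma\ge\langle u,4A\delta\rangle.$$
So the set contains $4A\delta$. ∎

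The next lemma shows that a charge raises the potential without overcharging any comparator.

**Lemma 10.** *There is a deterministic $V\lesssim\alpha\eta d/M$ such that, at every charged step and for every $x\in\mathbb B$,*
$$\mathbb E_t\big[\Phi(L+\Psi+\psi_t)-\Phi(L+\Psi)\big]\ge4A\alpha\bar c_t-V,\qquad\mathbb E_te^{\psi_t(x)}\le e^{\alpha\bar D_t(x)+3V}.$$

*Proof.* The weights and the decision to charge step $t$ depend only on earlier steps. Let $\chi(x)=\mathbb E_tY_t(x)$. By (5), $\mathbb E_\nu\chi=4A\alpha\bar c_t$. Since $\|\gamma_t^m\|\le2$ and $\|x-\mu-\delta_t^m\|\le3$, we have $|\chi|\le6\alpha w_{\max}\le1/4$.

The machines randomize independently, so (3) gives
$$\operatorname{Var}_tY_t(x)\le V:=C\alpha^2w_{\max}^2/M\lesssim\alpha\eta d/M.$$
Moreover, $|Z_t-Y_t|\le(|Y_t-\chi|-\frac14)_+\le(Y_t-\chi)^2$. Hence $|\mathbb E_tZ_t-\chi|\le V$.

By Lemma 8(b), the potential increases by at least $-\log\mathbb E_\nu(1-Z_t)\ge\mathbb E_\nu Z_t$. This proves the first claim.

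For the second claim, $1/(1-Z)\le1+Z+2Z^2$ for $|Z|\le1/2$. Therefore
$$\mathbb E_te^{\psi_t}\le1+\chi+2\chi^2+3V\le\exp\big(\tfrac32\chi_++3V\big).$$
The function $D_t^m$ is convex and nonnegative, and its gradient at $\mu+\delta_t^m$ is $\gamma_t^m$. So $\langle\gamma_t^m,x-\mu-\delta_t^m\rangle\le D_t^m(x)$. It follows that $\frac32\chi_+\le\frac32\alpha w_{\max}\bar D_t\le\alpha\bar D_t$. ∎

### B.3 One Round

Let $y_t^m$ denote the centers, and let $L^+$ be the value of $L$ after the round. Define
$$U=\operatorname{avg}_m\Big[\sum_{t\text{ anchored}}\big(f_t^m(y_t^m)-f_t^m(\mu)\big)+\sum_{t\text{ solo}}\langle\nabla f_t^m(y_t^m),y_t^m-\mu\rangle\Big].$$

**Lemma 11.** *Conditionally on the earlier rounds, $\mathbb EU\le\mathbb E[\Phi(L^+)-\Phi(L)]/\alpha+C\eta K\Gamma$.*

*Proof.* Variables without a time index denote values at the end of the round. Let $\pi_1$ be the fraction of machines with $\|s^m\|_P\ge20b$, and let $\pi_2$ be the fraction with $\kappa^m\ge b^2$. Let $\mathcal I$ be the set of machines in neither group. These machines were anchored at all $K$ steps.

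At an anchored step, convexity gives
$$\mathbb E_t[f_t^m(y_t^m)-f_t^m(\mu)]\le\tfrac12\langle g_t^m,\delta_t^m\rangle+\tfrac12c_t^m.\tag{9}$$

**The gain in potential.** Let $J(v)=\frac1{4\alpha}\log\mathbb E_pe^{-4\alpha\langle v,x-\mu\rangle}$. By (F1), $J(v)\le2\eta\|v\|^2$ for all $v$. By (F2) and the smallness of $\omega$, $J(v)\le4\|v\|_P^2$ whenever $\|v\|_P\le23b$.

The function $L^+$ is the average of the four functions
$$L+4\alpha\langle\bar s,\cdot-\mu\rangle,\qquad L+4\alpha\langle\bar z,\cdot-\mu\rangle,\qquad L+\Psi,\qquad L.$$
Apply Lemma 8(c) to the first pair, to the second pair, and to their two midpoints. Together with Lemma 8(b), this gives
$$\frac{\Phi(L^+)-\Phi(L)}\alpha\ge-J(\bar s)-J(\bar z)+\frac{\Phi(L+\Psi)-\Phi(L)}{4\alpha}+\frac{\mathrm{TV}(p_{L+\Psi},p)^2}{4\alpha}.$$

By Lemma 10, the third term has expectation at least $A\,\mathbb E\sum_{t\text{ charged}}\bar c_t-C\eta Kd/M$. If some step is not charged, the fourth term is at least $1/(400\alpha)\ge Ab^2$. Writing $Q^m=\sum_tc_t^m$, we obtain
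$$\frac{\mathbb E[\Phi(L^+)-\Phi(L)]}\alpha\ge\mathbb E\big[A\operatorname{avg}_m\min\{Q^m,b^2\}-J(\bar s)-J(\bar z)\big]-C\eta K\Gamma.\tag{10}$$

**Bounding the solo steps.** For each machine, the update of $z$ gives
$$\sum_{\text{solo}}\langle\hat g_t,-4\eta z_t\rangle=-2\eta\|z\|^2+2\eta\sum_{\text{solo}}\|\hat g_t\|^2.$$
Only machines outside $\mathcal I$ take solo steps. By (3), Jensen's inequality and the choice of $C_0$,
$$\mathbb E\Big[\operatorname{avg}_m\sum_{\text{solo}}\langle\nabla f_t^m(y_t^m),y_t^m-\mu\rangle+J(\bar z)\Big]\le b^2\,\mathbb E(\pi_1+\pi_2).\tag{11}$$

**Bounding the linear term in (9).** Write $s^m=S^m+n^m$, where $S^m=\sum_{\text{anchored}}g_t^m$ and $n^m$ is the final value of a martingale $n_t^m$. By (3),
$$\mathbb E\|n^m\|_P^2\lesssim\eta dK,\qquad \mathbb E\|\bar n\|_P^2\lesssim\eta dK/M.$$
Put $F=\operatorname{avg}_m\big(\|s^m\|_P^2-\|n^m\|_P^2\big)$. Expanding these squares one step at a time gives
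$$\mathbb E\operatorname{avg}_m\sum_{\text{anchored}}\tfrac12\langle g_t^m,\delta_t^m\rangle\le-16\,\mathbb EF+16\eta K.$$

Let $\mathcal E$ be the event that $\|n_t^m\|_P\le b$ for all machines throughout the round. By (3), (F3) and the choice of $C_0$, we have $\Pr(\mathcal E^c)\le(dK)^{-2}$. Before a machine's last anchored step, its current $s$ satisfies $\|s\|_P<20b$. Also $\|g_t^m\|_P\le\sqrt\eta\le b$. So on $\mathcal E$ we have $\|S^m\|_P\le22b$ and $\|s^m\|_P\le23b$.

Let $S^{\mathcal I}$ be the mean of $S^m$ over $\mathcal I$, or $0$ if $\mathcal I$ is empty. A mean minimizes the sum of squared distances. The heterogeneity bound at the common point $\mu$ therefore gives
$$\frac1M\sum_{m\in\mathcal I}\|S^m-S^{\mathcal I}\|_P^2\le\frac1M\sum_{m\in\mathcal I}\Big\|\sum_t\big(\nabla f_t^m(\mu)-\nabla f_t(\mu)\big)\Big\|_P^2\le\eta K^2\zeta^2.$$

Now use the identity
$$F=\operatorname{avg}_m\|S^m\|_P^2+2\langle\bar S,\bar n\rangle_P+\operatorname{avg}_m2\langle S^m-S^{\mathcal I},n^m-\bar n\rangle_P.$$
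On $\mathcal E$, we bound its terms as follows.

- In the last average, the machines in $\mathcal I$ are handled by Cauchy–Schwarz and the preceding display.
- Each other summand in that average is at least $-2\cdot44b\cdot2b=-176b^2$.
- A machine counted in $\pi_1$ has $\|S^m\|_P\ge19b$. So one half of the first average is at least $177b^2\pi_1$.
- The other half is at least $\frac12\|\bar S\|_P^2$, and $\frac12\|\bar S\|_P^2+2\langle\bar S,\bar n\rangle_P\ge\frac14\|\bar s\|_P^2-\frac52\|\bar n\|_P^2$.

Hence, on $\mathcal E$,
$$F\ge\tfrac14\|\bar s\|_P^2+b^2\pi_1-176b^2\pi_2-\tfrac52\|\bar n\|_P^2-2\sqrt\eta K\zeta\big(\operatorname{avg}_m\|n^m\|_P^2\big)^{1/2},$$
and also $J(\bar s)\le4\|\bar s\|_P^2$.

Outside $\mathcal E$, use $\|s^m\|,\|n^m\|\le3dK$ and $b^2\pi_1\le\operatorname{avg}_m\|s^m\|_P^2$. These give $J(\bar s)-16F+16b^2\pi_1\le C\eta d^2K^2$, which contributes at most $C\eta$ in expectation. Altogether,
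$$\mathbb E\Big[\operatorname{avg}_m\sum_{\text{anchored}}\tfrac12\langle g_t^m,\delta_t^m\rangle+J(\bar s)\Big]\le b^2\,\mathbb E(2816\pi_2-16\pi_1)+C\eta K\Gamma.\tag{12}$$

**Bounding the curvature term in (9).** Let $N^m$ be the largest absolute difference, during the round, between the running values of $\kappa^m$ and $Q^m$. Their difference is a martingale. By Doob's inequality, (3) and (8), we have $\mathbb E(N^m)^2\lesssim\eta Kb^2$.

For large $C_0$, each increment satisfies $c_t^m\le2560\sqrt\eta\,b\le b^2$. The switching rule therefore gives
$$Q^m\le2b^2+N^m\le3b^2+(N^m)^2/b^2.$$
If $\kappa^m\ge b^2$, then $Q^m\ge b^2/2$ or $N^m\ge b^2/2$. Consequently,
$$Q^m\le3\min\{Q^m,b^2\}+\frac{(N^m)^2}{b^2},\qquad b^2\mathbb 1_{\kappa^m\ge b^2}\le2\min\{Q^m,b^2\}+\frac{4(N^m)^2}{b^2}.$$
Since $\frac32+2\cdot2817\le A$, we conclude that
$$\mathbb E\big[\tfrac12\bar Q+2817b^2\pi_2\big]\le A\,\mathbb E\operatorname{avg}_m\min\{Q^m,b^2\}+C\eta K.\tag{13}$$

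Combining (9), (11), (12) and (13) gives
$$\mathbb E[U+J(\bar s)+J(\bar z)]\le A\,\mathbb E\operatorname{avg}_m\min\{Q^m,b^2\}+C\eta K\Gamma.$$
The lemma now follows from (10). ∎

### B.4 Summing over Rounds

Let $\mathrm{Reg}(x)=\sum_t\operatorname{avg}_m(f_t^m(y_t^m)-f_t^m(x))$, and let $L_{\rm fin}$ be the final value of $L$. Let $\varepsilon_r$ be the estimation error in $\bar s+\bar z$ in round $r$, that is, the sum of its centered increments. Summing over the charged steps of all rounds, define
$$X(x)=\sum_{t\text{ charged}}\big(\psi_t(x)-\alpha\bar D_t(x)\big).$$
Use the definition of $D_t^m\ge0$ at anchored steps and convexity at solo steps. For every $x\in\mathbb B$, this gives
$$\mathrm{Reg}(x)\le\sum_rU_r-\frac{L_{\rm fin}(x)}\alpha+\sum_r\langle\varepsilon_r,x-\mu_r\rangle+\frac{X(x)}{4\alpha}.\tag{14}$$

Let $x^\star$ be the best comparator in hindsight, and let $q$ be uniform on $(1-\frac1T)x^\star+\frac1T\mathbb B$. Then $\mathrm{KL}(q\|dx)=d\log T\le\alpha/\eta$ and $\mathrm{Reg}(x^\star)\le\mathbb E_q\mathrm{Reg}+2$. We average (14) over $q$ and take expectations. The following three bounds allow $q$ to depend on the whole run.

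- By Lemma 11 and Lemma 8(d), the first two terms together contribute at most $3/\eta+C\eta T\Gamma$.
- Each $\langle\varepsilon_r,\mu_r\rangle$ has mean zero. So the third term contributes at most $\mathbb E\|\sum_r\varepsilon_r\|\lesssim\sqrt{dT/M}$.
- Lemma 10 gives $\mathbb E\int e^{X}dx\le e^{3VT}$. By (F4) and Jensen's inequality, the last term contributes at most $(d\log T+3VT)/(4\alpha)\lesssim1/\eta+\eta dT/M$.

Therefore
$$\mathbb E\,\mathrm{Reg}(x^\star)\lesssim\frac1\eta+\eta T\Gamma\lesssim\sqrt{T\Gamma}+d\sqrt K\Lambda^{3/2}.$$
Dividing by $T$ proves Theorem 2. ∎

## C Proof of Lemma 1

Always querying the origin gives $\mathcal R\le1$. For the other bounds, linearize each loss at its center. By (3), replacing gradients by their estimates changes the expected total regret by at most
$$\mathbb E\Big\|\sum_t\operatorname{avg}_m\big(\hat g_t^m-\nabla f_t^m(y_t^m)\big)\Big\|\lesssim\sqrt{dT/M}.$$
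Gradient descent from the origin, with step size $\eta$ and vectors $v_i$, has linear regret at most $\frac1{2\eta}+\frac\eta2\sum_i\|v_i\|^2$ against the unit ball.

For (a), apply this bound on each machine, where $\mathbb E\|v_i\|^2\lesssim d$, and optimize $\eta$. For (b), use one common center per round and $v_r=\sum_t\operatorname{avg}_m\hat g_t^m$. Then $\mathbb E\|v_r\|^2\lesssim K^2+Kd/M$, and optimizing $\eta$ gives the claim.

For (c), take local gradient steps and average the centers after each round. Use
$$\eta=\min\{(T\Gamma)^{-1/2},(HdKT)^{-1/3}\}.$$
The assumption $H^2K^2\le dT$ gives $\eta H\le1$, so each map $y\mapsto y-\eta\nabla f_t^m(y)$ is nonexpansive. Let $V_t=\operatorname{avg}_m\|y_t^m-\bar y_t\|^2$. Compare the images of $y_t^m$ and $\bar y_t$ under this map, and use the heterogeneity bound at $\bar y_t$. This gives
$$\mathbb EV_{t+1}\le\mathbb E\big(\sqrt{V_t}+\eta\zeta\big)^2+C\eta^2d\le(1+1/K)\,\mathbb EV_t+(K+1)\eta^2\zeta^2+C\eta^2d.$$
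Each round starts with $V_t=0$, and $\zeta^2K\le d$. Hence $\mathbb EV_t\lesssim\eta^2dK$.

The linearized regret at step $t$ exceeds that of $\bar y_t$ by
$$\operatorname{avg}_m\langle\nabla f_t^m(y_t^m)-\nabla f_t(\bar y_t),y_t^m-\bar y_t\rangle\le HV_t+\zeta\sqrt{V_t}.$$
The average $\bar y_t$ performs gradient descent with $\mathbb E\|v_t\|^2\lesssim1+d/M$. The expected total regret is therefore at most a constant times
$$\frac1\eta+\eta T\Gamma+H\eta^2dKT\lesssim\sqrt{T\Gamma}+(HdKT)^{1/3}.\qquad∎$$
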